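# A Short Convergence Proof for Federated Learning with Function Space Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFun is a decentralized learning method that penalizes disagreement between neighboring models in a Hilbert space. Its main guarantee is linear convergence for quadratic risks whose Hessians commute and have spectral gaps. We give a short, self-contained proof with the same hypotheses and rate. Replacing each Hessian by a multiple of the projection onto its range lowers the penalized Hessian, preserves its kernel, and turns it into a finite direct sum of matrices. The required spectral gap follows without norm estimates, and with the best possible constant. One chain of operator inequalities then gives the rate. We also remove the condition number from the accompanying bound on the distance to the consensus optimum.

## 1 Introduction

In decentralized federated learning, clients keep their data private and train by exchanging models along the edges of a graph. The FedFun method of Anonymous (n.d.) treats these models as elements of a Hilbert space. It applies proximal gradient steps to the sum of the client risks and a Laplacian penalty. For quadratic risks, this objective has Hessian $\mathbf A+\lambda\mathbf L$, where $\mathbf A$ collects the client Hessians and $\mathbf L$ is the graph Laplacian.

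The main theorem about FedFun says that the iterates approach the set of minimizers at a linear rate. The difficulty is to show that the nonzero spectrum of $\mathbf A+\lambda\mathbf L$ stays away from zero. Both summands have such a gap, but in infinite dimensions a sum can lose it. Moreover, although the client Hessians are assumed to commute with one another, $\mathbf A$ generally does not commute with $\mathbf L$.

**Contributions:** We reprove all three theorems of Anonymous (n.d.), keeping their numbering and relying on none of that paper's lemmas.

- **The gap from finitely many matrices.** We compare $\mathbf A+\lambda\mathbf L$ with a smaller operator that has the same kernel and finite spectrum (Theorem 1). The resulting constant is optimal for every connected graph.

- **The rate from one chain of inequalities.** The error evolves by a fixed linear map, whose norm we bound directly (Theorem 2). No convergence theory for proximal methods is needed.

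- **A stronger consensus bound.** In the $O(1/\lambda)$ estimate for $n$ clients with condition number $\kappa$, we replace the factor $\sqrt\kappa\,(1+n\kappa)$ by $\sqrt{n+1}$ (Theorem 3).

## 2 Related Work

The only proof we have seen of these theorems in full generality is that of Anonymous (n.d.). Its gap argument begins, as ours does, by bounding the Hessians below by projections. It then uses a simultaneous representation of the Hessians as multiplication operators, a quotient norm, several norm comparisons, and a case distinction on the size of the disagreement. The rate is deduced from a quadratic growth lemma and a proximal inequality of Beck & Teboulle (2009). We borrow the opening step and observe that the lower bound already has finite spectrum, which makes the subsequent estimates unnecessary.

Another route is suggested by Shi et al. (2015, Appendix A); see also Li & Yan (2019, Proposition 3.2). They transfer restricted strong convexity from an average objective on $\mathbb R^p$ to its penalized version by separating a vector into its mean and its disagreement. To adapt this argument, one must prove a gap for the sum of the Hessians, factor out the common kernel, and control the cross term between mean and disagreement. Our proof of Theorem 1 needs none of these steps, and its constant does not depend on an upper bound for the Hessians.

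The matrices in our reduction are known in control theory as pinned Laplacians. Their positivity is standard (Hong et al., 2006), and Manaffam & Behal (2018) study bounds on their least eigenvalue. Splitting a space by commuting projections is classical, as is analyzing a linear iteration through its error operator. For Theorem 3, we retain two ideas of Anonymous (n.d.): treating mean and disagreement separately, and summing the optimality conditions over clients. The improvement comes from a different estimate of the mean.

## 3 Method

Let $\mathcal H$ be a real Hilbert space, and let $L$ be the Laplacian of an undirected graph on $[n]=\{1,\dots,n\}$, with $n\ge2$. It acts on $\mathcal H^n$ by $(\mathbf L\mathbf h)_i=\sum_jL_{ij}h_j$. Client $i$ holds a risk $R_i:\mathcal H\to\mathbb R$, and we put $R[\mathbf h]=\sum_iR_i[h_i]$. For $\lambda>0$, the consensus and penalized solution sets are

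$$
H^*=\underset{h_1=\dots=h_n}{\arg\min}\ R[\mathbf h],
\qquad
\tilde H=\underset{\mathbf h\in\mathcal H^n}{\arg\min}\ R[\mathbf h]+\frac\lambda2\langle\mathbf h,\mathbf L\mathbf h\rangle .
$$

With step size $\gamma$, FedFun performs the update

$$
h_i^{k+1}=\underset{h\in\mathcal H}{\arg\min}\ R_i[h]+\frac1{2\gamma}\|h-h_i^k\|^2+\lambda\sum_jL_{ij}\langle h,h_j^k\rangle. \tag{1}
$$

We allow any starting point $\mathbf h^0\in\mathcal H^n$.

## 4 Convergence

This section states the hypotheses and results and derives the rate. The remaining proofs are given in full in Appendix A.

**Notation.**

- All operators are bounded. *Positive* means self-adjoint and positive semidefinite, and $T\ge T'$ means that $T-T'$ is positive.
- A positive operator $T$ *has gap* $c>0$ if its spectrum satisfies $\sigma(T)\cap(0,c)=\emptyset$.
- $\Pi_T$ is the orthogonal projection onto $(\ker T)^\perp$, and $d$ denotes the infimal distance between points or sets.
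- For $S\subseteq[n]$, $D_S$ is the diagonal $n\times n$ matrix with ones at the indices in $S$ and zeros elsewhere.

We use two textbook facts about a self-adjoint operator $T$ (Reed & Simon, 1981, Chapters VI–VII). It is positive exactly when $\sigma(T)\subseteq[0,\infty)$, and $\sigma(p(T))=p(\sigma(T))$ for every real polynomial $p$. Theorem 3 also uses the fact that a product of two commuting positive operators is positive.

The four assumptions are those of Anonymous (n.d.).

**Assumption 1.** Each $R_i$ is convex and attains its minimum.

**Assumption 2.** The graph is connected. We write $\nu>0$ for the second-smallest eigenvalue of $L$.

**Assumption 3.** The step size obeys $0<\gamma\lambda\|L\|<1$.

**Assumption 4.** The risks have the form $R_i[h]=\frac12\langle h,A_ih\rangle+\langle a_i,h\rangle+\alpha_i$, where $A_1,\dots,A_n$ are commuting positive operators with gap $\mu$.

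Set $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf M=\mathbf A+\lambda\mathbf L$. The quadratic form of a positive operator vanishes exactly on its kernel, so the kernel of a sum of positive operators is the intersection of their kernels. In particular,

$$
N:=\ker\mathbf M=\ker\mathbf A\cap\ker\mathbf L .
$$

Fix any $\mathbf z\in\arg\min R$. Then $\nabla R[\mathbf h]=\mathbf A(\mathbf h-\mathbf z)$.

Our only lemma is the standard translation of a gap into an operator inequality.

**Lemma 1.** *A positive operator $T$ has gap $c$ if and only if $T\ge c\,\Pi_T$. In that case $\operatorname{ran}T=(\ker T)^\perp$.*

A gap therefore passes from a positive operator to any larger operator with the same kernel. Replacing each $A_i$ by $\mu\Pi_{A_i}$ and using this observation gives Theorem 1.

**Theorem 1.** *The operator $\mathbf A+\lambda\mathbf L$ has gap $c_0$, where $c_0>0$ is the least positive number among the eigenvalues of the matrices $\mu D_S+\lambda L$, $S\subseteq[n]$.*

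Any gap, and in particular $c_0$, yields a linear rate.

**Theorem 2.** *Let $\mathbf A+\lambda\mathbf L$ have gap $c$. Then $\tilde H$ is nonempty, and the iterates (1) satisfy*

$$
d(\mathbf h^{k+1},\tilde H)\le\frac1{\sqrt{1+\gamma c}}\,d(\mathbf h^k,\tilde H). \tag{2}
$$

*Proof.* By convexity, $\tilde H$ is the solution set of $\mathbf M\mathbf h=\mathbf A\mathbf z$. Since $N\subseteq\ker\mathbf A$, Lemma 1 gives $\mathbf A\mathbf z\in N^\perp=\operatorname{ran}\mathbf M$. Hence $\tilde H=\tilde{\mathbf h}+N$ for some $\tilde{\mathbf h}$.

Put $\mathbf V=I+\gamma\mathbf A$ and $\mathbf W=I-\gamma\lambda\mathbf L$, so that $0\le\mathbf W\le I\le\mathbf V$. The optimality condition for (1) is $\mathbf V\mathbf h^{k+1}=\mathbf W\mathbf h^k+\gamma\mathbf A\mathbf z$. This recursion fixes $\tilde{\mathbf h}$, so

$$
\mathbf h^{k+1}-\tilde{\mathbf h}=\mathbf V^{-1}\mathbf W(\mathbf h^k-\tilde{\mathbf h}).
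$$

Both $\mathbf V$ and $\mathbf W$ are self-adjoint and equal the identity on $N$, so they preserve $N^\perp$. On $N^\perp$ we have $\mathbf M\ge cI$, and therefore

$$
(1+\gamma c)\mathbf W^2\ \le\ \mathbf W+\gamma cI\ \le\ \mathbf W+\gamma\mathbf M\ =\ \mathbf V\ \le\ \mathbf V^2 .
$$

Thus $\mathbf W\mathbf V^{-1}$ has norm at most $(1+\gamma c)^{-1/2}$ on $N^\perp$, and so does its adjoint $\mathbf V^{-1}\mathbf W$. This proves (2), because $d(\mathbf h,\tilde H)$ is the norm of the component of $\mathbf h-\tilde{\mathbf h}$ in $N^\perp$. □

The last theorem measures the error introduced by using a penalty in place of exact consensus.

**Theorem 3.** *The set $H^*$ is nonempty, and every $\tilde{\mathbf h}\in\tilde H$ satisfies*

$$
d(\tilde{\mathbf h},H^*)\le\sqrt{n+1}\;\frac{\|\mathbf A\|}{\lambda\nu}\;d(H^*,\arg\min R). \tag{3}
$$

The original bound has $\sqrt\kappa\,(1+n\kappa)$ in place of $\sqrt{n+1}$, with $\kappa=\|\mathbf A\|/\mu$. If $\mathbf A\ne0$, then $\kappa\ge1$, so (3) implies that bound. If $\mathbf A=0$, both right-hand sides vanish.

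The guarantee for inexact local training carries over as well. Distance to a set is 1-Lipschitz, so an error of norm $\varepsilon$ in $\mathbf h^{k+1}$ adds at most $\varepsilon$ to the right-hand side of (2).

## 5 Examples

The following examples interpret the reduction and show its limits. The proofs of Theorems 1–3 do not depend on them.

### 5.1 Smoothed Squared Error

For the smoothed squared error of Anonymous (n.d.), $\mathcal H$ is an $L^2$ space and $A_i$ multiplies by a weight $w_i(x)$ that is either zero or at least $\mu$. The projection $\Pi_{A_i}$ multiplies by the indicator of $\{w_i>0\}$, the region covered by client $i$'s data.

Our proof sorts the inputs $x$ by the set $S$ of clients that cover them. At such an input, the penalized Hessian is the matrix $\operatorname{diag}(w_i(x))+\lambda L$. It dominates $\mu D_S+\lambda L$ and has the same kernel. Only finitely many sets $S$ occur, so the gap is uniform in $x$.

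### 5.2 A Single Informed Client

The smallest gap occurs when only one client has data. Let $c_i$ be the least eigenvalue of $\mu D_{\{i\}}+\lambda L$. We claim that

$$
c_0=\min_{i\in[n]}c_i
\qquad\text{and}\qquad
\frac{\mu\lambda\nu}{n(\mu+\lambda\nu)}\le c_0\le\frac\mu n. \tag{4}
$$

For $x\in\mathbb R^n$, let $u$ be its component orthogonal to the all-ones vector $\mathbf 1$. Then $\|x-x_i\mathbf 1\|^2\le\sum_{j<l}(x_j-x_l)^2=n\|u\|^2$ and $\nu\|u\|^2\le\langle x,Lx\rangle$. The triangle and Cauchy–Schwarz inequalities give

$$
\|x\|^2\le n\big(|x_i|+\|u\|\big)^2\le n\Big(\frac1\mu+\frac1{\lambda\nu}\Big)\big(\mu x_i^2+\lambda\langle x,Lx\rangle\big).
$$

So each $c_i$ obeys the lower bound in (4). Testing on $\mathbf 1$ gives $c_i\le\mu/n$.

If $i\in S$, every eigenvalue of $\mu D_S+\lambda L$ is at least $c_i$. If $S=\emptyset$, the least positive eigenvalue is $\lambda\nu$. This is also at least $c_i$, as one sees by testing on a nonzero combination of $\mathbf 1$ and a $\nu$-eigenvector of $L$ that vanishes at coordinate $i$. This proves (4).

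Now choose $i$ with $c_i=c_0$. Take $\mathcal H=\mathbb R$, $R_i[h]=\mu h^2/2$, and all other risks zero. Then $c_0$ is an eigenvalue of $\mathbf M$, so no larger constant depending only on $L,\lambda,\mu$ is valid in Theorem 1. By (4), $c_0\ge\min(\mu,\lambda\nu)/(2n)$, whereas the original proof yields a constant of order $\min(\mu,\lambda\nu)/n^4$.

### 5.3 Noncommuting Risks

Commutativity cannot simply be deleted from Assumption 4. Take $n=2$ and $\mathcal H=\ell^2(\mathbb N;\mathbb R^2)$. In block $k\ge1$, let $A_1$ project onto $(1,0)$ and let $A_2$ project onto $(\cos\frac1k,\sin\frac1k)$. Both operators have gap 1, and their kernels intersect trivially, so $N=\{0\}$.

Let $x$ equal $(0,1)$ in block $k$ and zero elsewhere. Then $\mathbf h=(x,x)$ has $\|\mathbf h\|^2=2$, while $\langle\mathbf h,\mathbf M\mathbf h\rangle=\sin^2\frac1k\to0$. By Lemma 1, $\mathbf M$ has no gap.

## 6 Discussion

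Linear convergence of FedFun comes down to the fact that $n$ commuting projections split a space into at most $2^n$ pieces. The proofs of Theorems 1 and 2 use nothing about $L$ except that it is a positive semidefinite symmetric matrix. They therefore also cover weighted graphs, disconnected graphs, and other such couplings between clients. Connectivity is needed only to identify $\ker\mathbf L$ with consensus and to obtain the bounds involving $\nu$.

Like the original results, ours concern quadratic risks. For other losses the error need not evolve linearly, and the proof of Theorem 2 does not apply as written.

## References

Anonymous. Decentralized federated learning with function space regularization. Manuscript under double-blind review, n.d.

Amir Beck and Marc Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

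Yiguang Hong, Jiangping Hu, and Linxin Gao. Tracking control for multi-agent consensus with an active leader and variable topology. *Automatica*, 42(7):1177–1182, 2006.

Yao Li and Ming Yan. On the linear convergence of two decentralized algorithms. *arXiv preprint arXiv:1906.07225*, 2019.

Saeed Manaffam and Aman Behal. Bounds on the smallest eigenvalue of a pinned Laplacian matrix. *IEEE Transactions on Automatic Control*, 63(8):2641–2646, 2018.

Michael Reed and Barry Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1981.

Wei Shi, Qing Ling, Gang Wu, and Wotao Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2):944–966, 2015.

## A Proofs

**Lemma 1.** *A positive operator $T$ has gap $c$ if and only if $T\ge c\,\Pi_T$. In that case $\operatorname{ran}T=(\ker T)^\perp$.*

*Proof.* On $[0,\infty)$, the polynomial $t^2(t-c)$ is negative exactly on $(0,c)$. So $T$ has gap $c$ if and only if $T(T-cI)T\ge0$, that is, $\langle y,Ty\rangle\ge c\|y\|^2$ for all $y\in\operatorname{ran}T$. Since $\operatorname{ran}T$ is dense in $(\ker T)^\perp$, this is equivalent to $T\ge c\,\Pi_T$. The restriction of $T$ to $(\ker T)^\perp$ then has spectrum in $[c,\infty)$ and is invertible. □

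**Theorem 1.** *The operator $\mathbf A+\lambda\mathbf L$ has gap $c_0$, where $c_0>0$ is the least positive number among the eigenvalues of the matrices $\mu D_S+\lambda L$, $S\subseteq[n]$.*

*Proof.* Let $P_i=\Pi_{A_i}$. A self-adjoint operator that commutes with $A_i$ preserves $\ker A_i$ and its orthogonal complement, so it commutes with $P_i$. Applying this twice shows that $A_j$ commutes with $P_i$, and then that $P_i$ commutes with $P_j$. Expanding $I=\prod_i\big(P_i+(I-P_i)\big)$ therefore gives an orthogonal decomposition

$$
\mathcal H=\bigoplus_{S\subseteq[n]}\mathcal H_S, \tag{5}
$$

where $P_i$ is the identity on $\mathcal H_S$ if $i\in S$, and zero otherwise.

The operator $\mathbf B=\mu\operatorname{diag}(P_1,\dots,P_n)+\lambda\mathbf L$ acts on $\mathcal H_S^n$ as the scalar matrix $\mu D_S+\lambda L$. Diagonalizing these finitely many matrices shows that $\mathbf B$ has gap $c_0$. Also $\ker\mathbf B=\ker\mathbf A\cap\ker\mathbf L=\ker\mathbf M$. Lemma 1, applied to each $A_i$ and to $\mathbf B$, now gives

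$$
\mathbf M\ \ge\ \mathbf B\ \ge\ c_0\,\Pi_{\mathbf B}\ =\ c_0\,\Pi_{\mathbf M}.
$$

By the same lemma, $\mathbf M$ has gap $c_0$. □

**Theorem 3.** *The set $H^*$ is nonempty, and every $\tilde{\mathbf h}\in\tilde H$ satisfies*

$$
d(\tilde{\mathbf h},H^*)\le\sqrt{n+1}\;\frac{\|\mathbf A\|}{\lambda\nu}\;d(H^*,\arg\min R).
$$

*Proof.* Let $\bar A=\sum_iA_i$ and $K=\ker\bar A=\bigcap_i\ker A_i$. In (5) we have $K=\mathcal H_\emptyset$, and $\sum_iP_i$ acts as $|S|$ on $\mathcal H_S$. Hence $\bar A\ge\mu\sum_iP_i\ge\mu\Pi_{\bar A}$, and Lemma 1 gives $\operatorname{ran}\bar A=K^\perp$. The consensus optimality equation $\bar Ah=\sum_iA_iz_i$ is thus solvable. By connectivity, $N=\{(v,\dots,v):v\in K\}$, so $H^*$ is a translate of $N$.

Take any $\mathbf h^*\in H^*$, and let $\mathbf e$ be the component of $\tilde{\mathbf h}-\mathbf h^*$ in $N^\perp$. Then $\|\mathbf e\|=d(\tilde{\mathbf h},H^*)$, and the optimality equations for $\tilde{\mathbf h}$ and $\mathbf h^*$ give

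$$
\mathbf M\mathbf e=\mathbf g:=\mathbf A(\mathbf z-\mathbf h^*),\qquad \sum_ig_i=0. \tag{6}
$$

Write $e_i=m+u_i$ with $\sum_iu_i=0$. By (6),

$$
\lambda\nu\|\mathbf u\|^2\le\langle\mathbf e,\mathbf M\mathbf e\rangle=\langle\mathbf u,\mathbf g\rangle,
\qquad\text{so}\qquad
\|\mathbf u\|\le\frac{\|\mathbf A\|}{\lambda\nu}\,\|\mathbf z-\mathbf h^*\|. \tag{7}
$$

It remains to bound $m$. The columns of $L$ sum to zero, so summing the coordinates in (6) gives $\bar Am=-\sum_iA_iu_i$. Since $\mathbf e\perp N$, we have $m\perp K$, and so $m=\bar Aw$ for some $w$. Each product $A_iA_j$ is positive, which implies $\sum_i\|A_iw\|^2\le\|\sum_iA_iw\|^2=\|m\|^2$. By Cauchy–Schwarz,

$$
\|m\|^2=\langle w,\bar Am\rangle=-\sum_i\langle A_iw,u_i\rangle\le\|m\|\,\|\mathbf u\| .
$$

Therefore $\|\mathbf e\|^2=n\|m\|^2+\|\mathbf u\|^2\le(n+1)\|\mathbf u\|^2$. Combine this with (7) and take the infimum over $\mathbf h^*\in H^*$ and $\mathbf z\in\arg\min R$. □
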